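# The Price of Learning What to Observe: The Exact Regret of Online Moment Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who can buy samples from several data sources must divide a budget among them without knowing which are informative. Adaptive policies are known to match, to first order, an oracle that knows the best division. We determine the exact cost of having to learn it. With budget $B$, the smallest attainable mean squared error for a scalar target, such as a causal effect, is
$$\frac{V^*}{B}+(G+o(1))\frac{\log B}{B^2},$$
where $V^*$ is the oracle variance and $G$ is the value of an explicit convex program. The lower bound is locally minimax and covers every policy and estimator that is uniformly good in the sense of Lai and Robbins. A single procedure with at most five batches attains it. Both results hold outside a lower-dimensional set of instances, in semiparametric moment models with bounded data and in discrete and linear Gaussian causal models. The oracle allocation need not be unique, and it need not identify the nuisance parameters.

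## 1 Introduction

Data are usually paid for before they are analyzed. A medical study can measure confounders or mediators. An economist can field one instrument or another. Each option is a data source with its own price, and the precision of the final estimate depends on how the budget is divided. The best division depends on distributions that are unknown when the study begins.

Gupta, Lipton and Childers [1] formalized this problem as *online moment selection* (OMS). They proposed explore-then-commit and explore-then-greedy policies and showed that both attain the asymptotic variance of the oracle allocation. That criterion does not separate a policy that wastes ten samples from one that wastes $B^{0.99}$. Their experiments showed differences between the two policies, which they suggested were of higher order, and indicated that bandit-style exploration was harmful. Two questions remain: *how little of the budget can be wasted, and how much exploration does that take?*

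In this paper, we answer both. Relative to the oracle, an optimal procedure loses a budget of $(G/V^*+o(1))\log B$ (Section 4). The constant $G$ is the least cost of ruling out the instances that the oracle's own sources cannot tell apart from the truth. This is an analogue for estimation of the Lai–Robbins and Graves–Lai theorems for bandits.

Estimation differs from reward maximization in three ways. First, the loss is not a sum over rounds. It depends on an arbitrary, possibly biased estimator, and the term of interest is smaller than the leading term by a factor of $(\log B)/B$. Second, exploratory samples can be reused in the estimate, and their value depends on what else was sampled. Their cost is therefore convex rather than linear in the sample counts. Third, there are two kinds of mistakes. Choosing the wrong sources may have probability about $B^{-1}$. Choosing the wrong solution of the moment conditions may only have probability about $B^{-2}$.

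We first prove the lower bound (Section 4.1), using an information inequality whose direction of perturbation depends on the realized allocation. We then attain it with explore-verify-commit (OMS-EVC), which recycles its exploratory samples as a control variate (Section 4.2). Finally, we compute $G$ for several models, including the instrumental variable (IV) graphs of [1] (Section 5). Logarithmic exploration is unnecessary in one of these graphs and can be unavoidable in the other.

## 2 Related Work

Elfving [3] and Chernoff [4] characterize optimal designs at a known parameter. Our Proposition 1 is a form of their duality. [1, 2] attain the oracle variance adaptively, and [2] allows nonparametric nuisance functions. [5, 6] give first-order efficiency bounds for adaptive experiments. [7] find the minimax allocation over subsets of variables when the covariance is known.

Finer guarantees exist for particular problems. [8, 9, 10] study the regret of adaptive Neyman allocation, and [11] study online A-optimal linear regression. The closest work is [12], which chooses among unbiased estimators of a common mean. It reduces the excess error of their unweighted average to the regret of a bandit and obtains logarithmic bounds. We allow general moment restrictions and arbitrary estimators. This changes the constant even for a common mean (Section 5).

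The form of our program comes from the bandit lower bounds of [13, 14, 15]. The pattern of estimating, planning, testing and falling back follows [16, 17]. Our test uses the split likelihood ratio [18] and the dual form of the minimal divergence [19]. Our information inequality builds on the van Trees inequality [20], into which [21] introduced data-dependent weights. Our contribution is to show that the second-order mean squared error (MSE) obeys a law of this type and to identify its constant.

## 3 Preliminaries

There are $m$ data sources. Querying source $a$ costs $c_a>0$ and returns an independent draw of a vector $W\sim P_a$ with mean $\mu_a$ and covariance $\Sigma_a$. Each source has one of two types:

* **Parametric.** $P_a$ belongs to a regular minimal exponential family with sufficient statistic $W$. We set $\phi_a(w)=w$.
* **Nonparametric.** $P_a$ is any law on a known compact set $\mathcal W_a$ that lies in no hyperplane. We set $\phi_a(w)=(w,ww^\top)$.

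In both cases $\theta_a=\mathbf E\,\phi_a(W)$ determines $\mu_a$ and $\Sigma_a$. Let $\Omega_a$ be the relative interior of the convex set of possible values of $\theta_a$. On this set $\Sigma_a$ is positive definite. We write $P=(P_a)_a$, $\theta=\theta(P)=(\theta_a)_a$ and $\mu=(\mu_a)_a$. A subscript $A\subseteq[m]$ selects the blocks in $A$.

Structural knowledge restricts $\mu$ to a set $M$. The model is $\mathcal P=\{P:\theta(P)\in\Theta\}$, and the target is $\beta(\mu)$, also written $\beta(\theta)$.

**Assumption 1.**
(a) $M$ is a smooth embedded manifold, $\Theta$ is a relatively open subset of $\{\theta\in\prod_a\Omega_a:\mu\in M\}$, and $\overline\Theta$ is a compact subset of $\prod_a\Omega_a$;
(b) $\beta:M\to\mathbb R$ is smooth, $|\beta|\le\beta_{\max}$, and its differential $d\beta$ never vanishes;
(c) $M$, $\Theta$, $\beta$ and the maps $\theta_a\mapsto\Sigma_a$ are semialgebraic, i.e., described by finitely many polynomial equations and inequalities; and
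(d) for every $A$, each of the maps $\mu\mapsto\mu_A$ and $\mu\mapsto(\mu_A,\beta(\mu))$ has constant rank on $M$.

Suppose that $\mu$ and a nonconstant $\beta$ are analytic semialgebraic functions of a parameter in a connected manifold, and that the sources jointly identify $\beta$. Then the smoothness and rank conditions hold after a lower-dimensional set is removed. This covers discrete and linear Gaussian causal models, with or without hidden variables. For bounded data it also covers moment conditions $C(\vartheta)\mu=b(\vartheta)$, where $C$ and $b$ are rational in $\vartheta$ and $C$ has full row rank on a connected open parameter set.

A *procedure* consists of a policy and an estimator $\widehat\beta$. Both may be randomized and may depend on the budget $B\in\mathbb N$. The policy chooses each query from the past data, and its vector $N$ of query counts satisfies $c^\top N\le B$.

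Let $T$ be the tangent space of $M$ at $\mu$. For $u,v\in T$, put $\langle u,v\rangle_a=u_a^\top\Sigma_a^{-1}v_a$ and $\|u\|_a^2=\langle u,u\rangle_a$. A *design* is a vector $\kappa\ge0$ with $c^\top\kappa\le1$. With $B\kappa_a$ samples from source $a$, the efficient generalized method of moments estimator has asymptotic variance $V(\theta,\kappa)/B$, where
$$V(\theta,\kappa)=\sup_{u\in T}\Big\{2\,d\beta(u)-\sum_a\kappa_a\|u\|_a^2\Big\}.\tag{1}$$
The *oracle variance* is $V^*(\theta)=\min_\kappa V(\theta,\kappa)$, and the minimizers are *oracle designs*. Let $A(\theta)$ be the union of their supports. Let $V_A^*$ be the minimum over designs supported on $A$. Then
$$\Lambda_A=\{\lambda\in\Theta:V_A^*(\lambda)>V^*(\lambda)\}$$
is the set of instances at which it is suboptimal to use only $A$.

**Definition 1 (Regret).** The regret of a procedure is
$$R_B(P)=B^2\,\mathbf E_P\big(\widehat\beta-\beta(\theta)\big)^2-B\,V^*(\theta).$$

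The zero asymptotic regret of [1] corresponds to $R_B=o(B)$, except that we use the actual MSE rather than that of a limiting distribution. To leading order, $R_B/V^*$ is the budget lost relative to the oracle.

A superefficient estimator can make the regret negative at any given $P$, so we evaluate procedures on shrinking neighborhoods. For $P_B,P\in\mathcal P$, we write $P_B\to P$ if the laws converge weakly and $\theta(P_B)\to\theta(P)$. A subset of $\Theta$ is *generic* if it is semialgebraic, open and dense. Its complement then has lower dimension and measure zero.

**Definition 2 (Uniformly good).** A procedure is uniformly good if there is a generic set $\mathcal G$ such that $R_B(P_B)\le B^{o(1)}$ whenever $P_B\to P$ and $\theta(P)\in\mathcal G$.

As in [13], this excludes procedures that guess the right sources on one part of the model and fail on another.

## 4 The Optimal Regret

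We first define the constant $G$ and then state the matching bounds. All proofs are in the appendices.

For $v\in T$, define the *gap* of source $a$ by $\Delta_a(v)=c_aV^*-\|v\|_a^2$.

**Proposition 1 (Duality).** We have $V^*(\theta)=\max_{u\in T}\{2\,d\beta(u)-\max_a\|u\|_a^2/c_a\}$. Let $H(\theta)$ be the set of maximizers and $A=A(\theta)$. Then
(i) every $h\in H(\theta)$ has $d\beta(h)=V^*$ and $\Delta_a(h)\ge0$, with equality for $a\in A$;
(ii) all $h\in H(\theta)$ have the same $h_A$, and $H(\theta)=\{v\in T:v_A=h_A,\ \Delta_a(v)\ge0\ \forall a\}$; and
(iii) $\Lambda_{A'}$ is open for every nonempty $A'\subseteq[m]$.

The elements of $H(\theta)$ are the least favorable directions. The gap $\Delta_a(h)$ is the information in direction $h$ that is lost by buying one sample from $a$ instead of spending the same amount on the oracle's sources.

**Definition 3 (Exploration constant).** Let $\theta=\theta(P)$. An *alternative* to $P$ is any $Q\in\mathcal P$ with $Q_a=P_a$ for all $a\in A(\theta)$. With $\lambda=\theta(Q)$, its weight is
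$$\omega(\lambda)=\begin{cases}2&\text{if }\beta(\lambda)\ne\beta(\theta),\\1&\text{if }\beta(\lambda)=\beta(\theta)\text{ and }V^*(\lambda)<V^*(\theta),\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal A(P)$ be the set of $\alpha\in[0,\infty)^m$ such that $\sum_a\alpha_a\mathrm{KL}(P_a,Q_a)\ge\omega(\theta(Q))$ for every alternative $Q$. Define
$$G(P)=\sup_{h\in H(\theta)}\ \inf_{\alpha\in\mathcal A(P)}\ \sum_a\alpha_a\Delta_a(h).\tag{2}$$

Here $\alpha_a\log B$ is the number of exploratory queries to source $a$. If the oracle's sources leave some parameters unidentified, $H(\theta)$ may contain many directions. Exchanging the supremum and infimum (Lemma 5) shows that $G$ is the value of a convex minimization over $\alpha$.

### 4.1 A Lower Bound for All Policies and Estimators

**Theorem 1 (Lower bound).** Suppose that (i) Assumption 1 holds and (ii) the procedure is uniformly good. Then there is a generic set such that, for every $P$ with $\theta(P)$ in that set, some sequence $P_B\to P$ satisfies
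$$\liminf_{B\to\infty}\frac{R_B(P_B)}{\log B}\ge G(P).$$

The main tool is the next lemma. Given $P$, take a chart $t\mapsto\mu(t)$ of $M$ with $\mu(0)=\mu$, and let $P_a^t$ be the exponential tilt of $P_a$ with mean $\mu_a(t)$. By Assumption 1(a), $P^t\in\mathcal P$ for small $t$. We write $\bar{\mathbf E}$, $\bar{\mathbf P}$ and $\bar R_B$ for expectation, probability and regret when $t$ is drawn from the density $\pi(t)\propto(r^2-|t|^2)_+^4$.

**Lemma 1 (Information inequality).** Suppose that (i) $H$ has a $C^2$ selection $h$ near $\theta=\theta(P)$; (ii) $\mathcal K$ is a compact set of designs containing no oracle design for $\theta$; and (iii) $\epsilon>0$. For every sufficiently small $r$ there is a constant $C$ such that, for every procedure and every $B$,

(a) $\bar R_B\ge\bar{\mathbf E}\sum_aN_a\Delta_a(h)-C$, with the gaps evaluated at $P^t$;

(b) $\bar{\mathbf P}(N/B\in\mathcal K)\le C(\bar R_B+C)/B$;

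(c) $\bar{\mathbf P}(|\widehat\beta-\beta(\theta)|>\epsilon)\le C(\bar R_B+C)/B^2$.

Part (a) charges each query its gap. Parts (b) and (c) produce the weights 1 and 2 through a change of measure. The usual van Trees inequality involves only $\mathbf EN$ and cannot give (b), because a policy can have the right average allocation while occasionally making a very wrong one.

Part (a) also applies to the policies of [1]. If some gap is positive, a policy that starts with order $B^\eta$ samples from every source has $\bar R_B$ at least of order $B^\eta$, whatever estimator follows it.

### 4.2 Online Moment Selection via Explore-Verify-Commit (OMS-EVC)

Let $L=\log B$ and $K=\log L$. We describe the procedure for large $B$. It uses a test and an estimator, which we define first. Ties are broken measurably.

**The test.** Let $D_a(P_a,\lambda_a)$ be the infimum of $\mathrm{KL}(P_a,Q_a)$ over laws $Q_a$ of the source's type with $\mathbf E_{Q_a}\phi_a=\lambda_a$. For a nonparametric source, Lemma 2 gives
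$$D_a(P_a,\lambda_a)=\max\big\{\mathbf E_{P_a}\log f:\ f=1+\zeta^\top(\phi_a-\lambda_a)\ge0\text{ on }\mathcal W_a\big\}.\tag{3}$$
Given a pilot sample and an estimate $\widehat\theta$, we define a law $\widehat P_a$ and a function $f_a(\cdot;\lambda)$ as follows.

* For a parametric source, $\widehat P_a$ is the law with mean $\widehat\theta_a$, and $f_a(\cdot;\lambda)$ is its density relative to the law with mean $\lambda_a$.
* For a nonparametric source, $\widehat P_a$ is the empirical law and $f_a(\cdot;\lambda)=\delta+(1-\delta)\widehat f$. Here $\delta=L^{-1/8}$ and $\widehat f$ attains (3) for $\widehat P_a$.

In both cases $f_a(W;\lambda)$ has mean one under every instance with parameter $\lambda$.

**The estimator.** Call $A$ *sufficient* if $A=A(\lambda)$ for some $\lambda\in\Theta$. Let $\Theta_A=\{\lambda_A:\lambda\in\Theta\}$ and $\Gamma_A=\{(\lambda_A,\beta(\lambda)):\lambda\in\Theta\}$. For sufficient $A$ and each $\gamma\in\Gamma_A$, choose semialgebraically:

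* a point $\lambda\in\Theta$ with $(\lambda_A,\beta(\lambda))=\gamma$;
* a design $\kappa(\gamma)$ attaining $V_A^*(\lambda)$ with the largest possible support; and
* a maximizer $h$ in (1) for this point and design.

Set $q_a(\gamma)=\kappa_a\Sigma_a^{-1}h_a$.

Let $x=(x_a)_{a\in A}$ be sample averages of the $\phi_a$, and let $\beta_0$ be a preliminary estimate of the target. Let $y$ be the point of $\overline{\Theta_A}$ nearest to $x$. Let $\gamma(x)=(y,b)$ be the point of $\overline{\Gamma_A}$ above $y$ with $b$ nearest to $\beta_0$. If $\gamma(x)\notin\Gamma_A$, set $\kappa=0$ and $q=0$. Define
$$F(x)=b+\sum_{a\in A}q_a(\gamma(x))^\top\big(\mu_a(x)-\mu_a(y)\big),$$
clipped to $[-\beta_{\max}-1,\beta_{\max}+1]$. Here $\mu_a(\cdot)$ extracts the mean coordinates.

**Algorithm (OMS-EVC).**

1. **Explore.** Query each source $\lceil L^{3/4}\rceil$ times. Let $\widehat\theta$ be the point of $\overline\Theta$ nearest to the averages of the $\phi_a$. If $\widehat\theta\notin\Theta$, go to Step 4. Otherwise set $A=A(\widehat\theta)$ and $\beta_0=\beta(\widehat\theta)$.

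2. **Plan.** Let $\widehat\omega(\lambda)=2$ if $|\lambda_A-\widehat\theta_A|+|\beta(\lambda)-\beta_0|>1/K$, and $\widehat\omega(\lambda)=\mathbf 1\{\lambda\in\Lambda_A\}$ otherwise. Evaluate $T$, $h_A$, the inner products and the gaps at $\widehat\theta$. Minimize $\sum_a\alpha_a\Delta_a(v)$ over $\alpha\ge0$, $v\in T$ and $g$, with all entries at most $K^4$ in absolute value, subject to
$$v_A=h_A,\qquad\sum_a\alpha_a\langle v,u\rangle_a=g^\top u_A\quad\forall u\in T,\tag{4}$$
$$\sum_a\alpha_aD_a(\widehat P_a,\lambda_a)\ge(1+1/K)\,\widehat\omega(\lambda)\quad\forall\lambda\in\Theta.\tag{5}$$
If this is infeasible, go to Step 4.

3. **Verify.** Draw $\lceil\alpha_aL\rceil$ new samples $W_{a,i}$ from each source. Accept if
$$\sum_{a,i}\log f_a(W_{a,i};\lambda)\ge\widehat\omega(\lambda)L\quad\text{for every }\lambda\text{ with }\widehat\omega(\lambda)>0.$$
On acceptance, go to Step 5.

4. **Fall back.** Recompute $\widehat\theta$, $A$ and $\beta_0$ from $\lceil L^2\rceil$ new samples per source, and set $\alpha=0$ and $g=0$. If $\widehat\theta\notin\Theta$, output $0$.

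5. **Commit.** Let $B'$ be the remaining budget. Draw $n=\lceil B/K\rceil$ new samples from each source in $A$, with averages $x'$. Raise this step's counts to $\lfloor B'\kappa_a(\gamma(x'))\rfloor$, provided all of these are at least $n$. Let $x$ be the averages over all samples of this step.

6. **Output** $F(x)+J/B$, clipped to $[-\beta_{\max},\beta_{\max}]$, where
$$J=L\sum_{a:\alpha_a>0}\alpha_av_a^\top\widehat\Sigma_a^{-1}(\overline W_a-\widehat\mu_a)-L\,g^\top\big(\mu_A(x)-\widehat\mu_A\big).$$
Here $\overline W_a$ is the mean from Step 3, and $\widehat\mu,\widehat\Sigma$ are determined by $\widehat\theta$.

**Theorem 2 (Regret of OMS-EVC).** Suppose that Assumption 1 holds. Then there is a generic set such that, for every $P$ with $\theta(P)$ in that set, $G(P)<\infty$ and every sequence $P_B\to P$ satisfies
$$\limsup_{B\to\infty}\frac{R_B(P_B)}{\log B}\le G(P).$$

In particular, OMS-EVC is uniformly good, and Theorems 1 and 2 together identify $G$ as the optimal constant.

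The proof has three parts. The test makes the two kinds of mistakes with probabilities at most $B^{-1}$ and $B^{-2}$. Step 5 adds only a power of $\log\log B$ to the regret. Finally, (4) makes $J$ a linearized overidentifying restriction. Adding it reduces the cost of a verification sample from $c_aV^*$ to its gap.

## 5 Examples

We use unit costs, and parameter ranges that satisfy Assumption 1.

**Two-sample IV.** One source returns $(ZX,Z^2)$ and the other returns $(ZY,Z^2)$, where $Z$ is an instrument, $X$ the treatment and $Y$ the outcome. The effect is a ratio of two regression slopes, so the oracle uses both sources. The only alternative is $P$ itself, and $G=0$. The same holds whenever the oracle uses every source. This is consistent with the observation in [1] that additional exploration did not help.

**Two instruments.** Let $X=\tau_1Z_1+\tau_2Z_2+\eta$ and $Y=\beta X+\varepsilon$. The instruments are independent standard normals, independent of the centered Gaussian pair $(\eta,\varepsilon)$. Source $a$ observes $(X,Y,Z_a)$.

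Put $s^2=\mathrm{Var}(X\mid\varepsilon)$, $\sigma^2=\mathrm{Var}(\varepsilon)/s^2$, $\rho_a=\tau_a/s$ and $r_a=\rho_a^2/(1-\rho_a^2)$. We let $(\rho_1,\rho_2)$ range over $\rho_a>0$ and $\rho_1^2+\rho_2^2<\bar\rho^2<1$, independently of $\beta$ and the covariance of $(X,Y)$.

Let $\tilde\varepsilon$ and $\tilde X$ be the standardized versions of $\varepsilon$ and $X-\mathbf E[X\mid\varepsilon]$. Two perturbations move $\beta$, each at rate $\sigma$. In source $a$, their scores are
$$\tilde X\tilde\varepsilon\quad\text{and}\quad\frac{\rho_a\tilde\varepsilon\,(Z_a-\rho_a\tilde X)}{1-\rho_a^2}.$$
These are orthogonal and have variances $1$ and $r_a$. The remaining scores are even in $\tilde\varepsilon$ and hence orthogonal to both. Therefore
$$V(\theta,\kappa)=\sigma^2\Big(\frac1{\kappa_1+\kappa_2}+\frac1{\kappa_1r_1+\kappa_2r_2}\Big).$$

If $\rho_1>\rho_2$, the oracle uses only source 1, and the largest gap of source 2 is $\sigma^2(r_1-r_2)/r_1^2$. The alternatives of positive weight raise $\rho_2$ above $\rho_1$. They exist exactly when $2\rho_1^2<\bar\rho^2$, and then
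$$G=\frac{\sigma^2(r_1-r_2)/r_1^2}{\frac12\log\frac{1-\rho_1^2}{1-\rho_2^2}+\frac{\rho_1(\rho_1-\rho_2)}{1-\rho_1^2}}.$$
Otherwise $G=0$, because the first instrument is strong enough to certify its own optimality. When alternatives exist, $G$ diverges as $\rho_2\uparrow\rho_1$. Some exceptional set in Theorem 2 is therefore unavoidable.

**A common mean.** Let $P_a=\mathcal N(\beta,\sigma_a^2)$, with unknown variances in a common interval and $k_a=\sigma_a^2/\sigma_1^2>1$ for $a\ne1$. Then
$$G=\sum_{a\ne1}\frac{2\sigma_1^2(1-1/k_a)}{k_a-1-\log k_a}.$$
The unweighted average of [12] pays $\sigma_a^2-\sigma_1^2$ for each query to source $a$, which is $k_a$ times the gap.

**An ambiguous root.** Let $P_1=\mathcal N(\beta^2,1)$ and $P_2=\mathcal N(\beta,\sigma^2)$, with $\sigma$ known and a symmetric range for $\beta\ne0$. If $4\beta^2\sigma^2>1$, the oracle uses only source 1 and $V^*=1/(4\beta^2)$. The alternative $-\beta$ has the same oracle design, yet its weight is 2. Thus $G=V^*(\sigma^2-V^*)/\beta^2>0$.

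## 6 Conclusion

We determined the leading term of the regret of online moment selection, optimizing over both the policy and the estimator. The cost of learning what to observe is governed by the instances that the oracle's sources cannot distinguish from the truth.

Our results are asymptotic, and we make no claim about the computational cost or small-sample performance of OMS-EVC. They do not cover the exceptional instances, or moment conditions that contain unknown functions as in [2]. When $G=0$, we prove that the regret is $o(\log B)$ but do not determine its exact order.

## A Structure of the Model

### A.1 Proof of Proposition 1 (Duality)

The function in (1) is concave in $u$ and linear in $\kappa$, and the designs form a compact convex set. The minimax theorem gives
$$V_A^*=\sup_{u\in T}\Big\{2\,d\beta(u)-\max_{a\in A}\|u\|_a^2/c_a\Big\}.$$
In a local frame for $T$, this is a supremum of continuous functions of $\theta$, so it is lower semicontinuous. For $A=[m]$ the objective is coercive, so the supremum is attained and $V^*$ is continuous. This proves (iii).

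Optimizing over the scale of $h\in H$ gives $d\beta(h)=\max_a\|h\|_a^2/c_a=V^*$. By convexity, some oracle design $\kappa$ has support $A(\theta)$, and $(\kappa,h)$ is a saddle point. Optimality of $\kappa$ gives $\Delta_a(h)=0$ on its support, which proves (i). Optimality of $h$ gives
$$d\beta(u)=\sum_a\kappa_a\langle h,u\rangle_a\qquad\forall u\in T.\tag{6}$$
Subtracting (6) for $h,h'\in H$ and taking $u=h-h'$ shows that $h_A=h_A'$. If $v_A=h_A$, then (6) gives $d\beta(v)=V^*$. Such a $v$ lies in $H$ exactly when its gaps are nonnegative. ∎

If $A$ is sufficient, (6) shows that the two ranks in Assumption 1(d) agree at one point, and hence everywhere. Thus $V_A^*$ is finite on $\Theta$, and the choices in Section 4.2 exist.

### A.2 Divergences

**Lemma 2 (Minimal divergence).** For $P\in\mathcal P$ and $\lambda\in\overline\Theta$, the function $D_a(P_a,\lambda_a)$ is finite, continuous in $\lambda$, and jointly lower semicontinuous. It is at least $c_0|\theta_a-\lambda_a|^2$ for a constant $c_0>0$. For a nonparametric source, (3) holds for every law on $\mathcal W_a$, with $\zeta$ bounded uniformly in $\lambda$.

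*Proof.* For a parametric source, $D_a$ is the Bregman divergence of a smooth function that is strongly convex on compact sets. This gives all the claims.

Consider a nonparametric source. Since $\lambda_a$ is relatively interior, some mixture with positive weight on $P_a$ has moments $\lambda_a$. Thus $D_a(P_a,\cdot)$ is finite and convex on $\Omega_a$, and hence continuous. Lower semicontinuity follows from weak compactness and the weak lower semicontinuity of KL. Pinsker's inequality gives the quadratic bound.

In (3), take $\zeta$ parallel to the affine hull of $\Omega_a$. Nonnegativity of $f$ bounds $|\zeta|$ by the inverse distance from $\lambda_a$ to the relative boundary. A maximizer $f^*$ therefore exists. If $Q_a$ has moments $\lambda_a$, Jensen's inequality gives
$$\mathbf E_{P_a}\log f^*-\mathrm{KL}(P_a,Q_a)\le\log\mathbf E_{Q_a}f^*=0.$$

Conversely, optimality gives $\mathbf E_{P_a}[f/f^*]\le1$ for all feasible $f$. Put $dQ'=dP_a/f^*$. The functional $\ell\mapsto\ell(\lambda_a)-\int\ell(\phi_a)\,dQ'$ is then nonnegative on affine functions $\ell$ with $\ell(\phi_a)\ge0$. By the Riesz extension and representation theorems, it is integration against a nonnegative measure $Q''$ on $\mathcal W_a$. The law $Q_a=Q'+Q''$ has moments $\lambda_a$ and satisfies $dP_a/dQ_a\le f^*$. Hence $\mathrm{KL}(P_a,Q_a)\le\mathbf E_{P_a}\log f^*$. ∎

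Given $\lambda$, the laws $Q_a$ can be chosen separately. Thus $\alpha\in\mathcal A(P)$ if and only if
$$\sum_a\alpha_aD_a(P_a,\lambda_a)\ge\omega(\lambda)\tag{7}$$
for all $\lambda\in\Theta$ that agree with $\theta$ on $A(\theta)$.

### A.3 Generic instances

We use four standard facts about semialgebraic sets [22, Chapters 3, 4, 6, 7 and 9].

* A semialgebraic family of nonempty sets has a semialgebraic selection.
* Finitely many sets and functions admit an adapted cylindrical decomposition into $C^4$ cells, on which the functions are $C^4$.
* For nonempty $S$, we have $\dim(\overline S\setminus S)<\dim S$.
* (Hardt) Let $p$ be a continuous semialgebraic map and let $S_i$ be finitely many semialgebraic subsets of its domain. The image has a finite semialgebraic partition such that, over each piece $Y$, there is a homeomorphism $p^{-1}(Y)\cong Y\times E$. It turns $p$ into the projection and each $S_i\cap p^{-1}(Y)$ into a product $Y\times E_i$.

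**Lemma 3 (Generic structure).** Every generic set $\mathcal G$ contains a generic set $\mathcal G'$ whose points $\theta$ have the following properties.

(a) $A(\cdot)$ is constant near $\theta$. Every element of $H(\theta)$ extends to a $C^4$ selection of $H$ near $\theta$.

(b) For every $A$, the set $\{\mu_A':\mu'\in M\}$ near $\mu_A$ and the set $\overline{\Theta_A}$ near $\theta_A$ are $C^4$ manifolds. The projections from $M$ and $\Theta$ are submersions at all points above these neighborhoods.

(c) Let $A$ be sufficient. Above a neighborhood of $\theta_A$, the set $\overline{\Gamma_A}$ consists of finitely many disjoint graphs of $C^4$ functions, which we call *sheets*. Near $(\theta_A,\beta(\theta))$, the sheet through that point lies in $\Gamma_A$, the maps $\kappa$ and $q$ are $C^4$ on it, and the support of $\kappa$ is constant.

(d) Let $S$ be $\mathcal G$ or any set $\mathcal G\cap\Lambda_A$, and let $A'\subseteq[m]$. Suppose that $(\lambda,b)$ is in the closure of the graph of $\beta|_S$ and $\lambda_{A'}=\theta_{A'}$. Then $(\lambda,b)$ is a limit of points $(\lambda',\beta(\lambda'))$ with $\lambda'\in S$ and $\lambda'_{A'}=\theta_{A'}$.

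*Proof.* In suitable affine coordinates on each $\Omega_a$, the set $\Theta$ is open in a product $M\times\mathbb R^k$. Hence $\theta\mapsto\theta_A$ and $\theta\mapsto(\theta_A,\beta)$ also have constant rank. The image of such a map has dimension equal to its rank, and the preimage of a lower-dimensional set is lower-dimensional. It therefore suffices to discard finitely many lower-dimensional sets, in $\Theta$ or in these images.

For (a), take a cylindrical decomposition adapted to the graph of $H$ and the level sets of $A(\cdot)$. The base cells that are open in $\Theta$ cover a generic set. Each cell above one of them is built from graphs and bands. It has a $C^4$ section through any given point, obtained by keeping a fixed relative position in each band.

For (b), decompose each image or its closure. Discard the lower-dimensional cells and the frontiers of all cells. Near any remaining point, the set is a single cell whose dimension equals the rank.

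For (c), sufficiency gives $\dim\overline{\Gamma_A}=\dim\overline{\Theta_A}$. Above a base cell of this dimension, $\overline{\Gamma_A}$ can contain graphs but no bands. The sheet through $(\theta_A,\beta(\theta))$ lies locally in $\Gamma_A$ because submersions are open. A decomposition of $\Gamma_A$ adapted to $\kappa$, its support and $q$ gives the rest.

For (d), apply Hardt's theorem to the projection from the closure of the graph of $\beta$ onto $\overline{\Theta_{A'}}$, with the graphs of $\beta|_S$ as the distinguished subsets. Generically, $\theta_{A'}$ is interior to one piece. In product coordinates, if $(y_n,e_n)\to(\theta_{A'},e)$ within the graph of $\beta|_S$, then the points $(\theta_{A'},e_n)$ lie in that graph and have the same limit. ∎

We record a consequence of (b) and (c). Let $b$ be the sheet through $(\theta_A,\beta(\theta))$. If $(\lambda_A,\beta(\lambda))$ is near that point, then $\beta(\lambda')=b(\lambda_A')$ for $\lambda'$ near $\lambda$, and the projection is a submersion at $\lambda$. For designs supported on $A$, the supremum in (1) can thus be taken over the tangent space of $\overline{\Theta_A}$. It depends on $\lambda$ only through $(\lambda_A,\beta(\lambda))$. In particular, for $A=A(\theta)$,
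$$\lambda_A=\theta_A,\ \ \beta(\lambda)=\beta(\theta)\quad\Longrightarrow\quad\big(\omega(\lambda)=1\iff\lambda\in\Lambda_A\big).\tag{8}$$

By (a), (c) and (8), alternatives of positive weight have parameters bounded away from $\theta$. Lemma 2 then shows that $\mathcal A(P)$ is nonempty, so $G(P)<\infty$.

**Lemma 4 (Limits of alternatives).** Let $\theta=\theta(P)\in\mathcal G'$ and $A'\supseteq A=A(\theta)$. Suppose that (i) $\alpha\ge0$ satisfies (7) at all points of $\mathcal G$ that agree with $\theta$ on $A'$; and (ii) $\lambda_n\in\Theta$ and $(\lambda_n,\beta(\lambda_n))\to(\lambda,b)$ with $\lambda_{A'}=\theta_{A'}$. Then $\sum_a\alpha_aD_a(P_a,\lambda_a)$ is at least 2 if $b\ne\beta(\theta)$, and at least 1 if all $\lambda_n\in\Lambda_A$.

*Proof.* The set $\mathcal G$ is dense in $\Theta$ and in the open set $\Lambda_A$. By Lemma 3(d), we may replace the $\lambda_n$ by points of $\mathcal G$, respectively $\mathcal G\cap\Lambda_A$, that agree with $\theta$ on $A'$. In the first case their weights are eventually 2. In the second case their weights are at least 1, by (8). The claim follows from the continuity of $D_a$. ∎

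**Lemma 5 (Exchange).** Suppose that $\mathcal A(P)$ is nonempty, and let $A=A(\theta)$ and $G'>G(P)$. Then some $\alpha\in\mathcal A(P)$ with positive entries satisfies $\alpha^\top\Delta(v)\le G'$ for all $v\in T$ with $v_A=h_A$.

*Proof.* The set $\mathcal A(P)$ is convex and closed under increasing coordinates. Each such $v$ has a positive $\alpha\in\mathcal A(P)$ with $\alpha^\top\Delta(v)<G'$. For $v\in H$ this follows from (2). For $v\notin H$ some gap is negative, and we increase that coordinate.

For any one positive $\alpha^0\in\mathcal A(P)$, the set of such $v$ with $(\alpha^0)^\top\Delta(v)\ge G'$ is compact. Hence finitely many positive $\alpha^0,\dots,\alpha^k\in\mathcal A(P)$ satisfy $\min_j(\alpha^j)^\top\Delta(v)<G'$ for all $v$. These functions of $v$ are concave. By [23], if finitely many concave functions on a convex set never simultaneously exceed $G'$, then some convex combination of them never exceeds $G'$. ∎

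## B Proofs for Section 4.1

### B.1 Proof of Lemma 1 (Information inequality)

We identify tangent vectors with vectors in the chart. Let $\eta_a(t)$ be the natural parameter of the tilt, and let $\ell(t)$ be the likelihood ratio of the whole transcript under $P^t$ relative to $P$. The policy's factors cancel in this ratio, so
$$-u^\top\nabla^2\log\ell\;u=\sum_aN_a\|u\|_a^2+u^\top\Xi u,\qquad\Xi=-\sum_{a,j}\nabla^2\eta_{a,j}(t)\sum_{i\le N_a}\big(W_{a,i}-\mu_a(t)\big)_j.$$
The inner sums are stopped martingales. Therefore $\mathbf E_t\Xi=0$ and $\mathbf E_t|\Xi|^2\le CB$.

Fix the transcript and put $p=\pi\ell$. For a $C^2$ vector field $u(t)$, let $\partial^*u=\operatorname{div}(pu)/p$. Integration by parts, with no boundary terms, gives
$$\int(\widehat\beta-\beta)\,\partial^*u\;p\,dt=\int d\beta(u)\,p\,dt,$$
$$\int(\partial^*u)^2p\,dt=\int\Big(-u^\top\nabla^2\log p\;u+\sum_{i,j}\partial_iu_j\,\partial_ju_i\Big)p\,dt.$$

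These identities hold for each transcript. We may therefore select $u$ from a finite list of fields *after seeing the data*. Average the inequality $B^2(\widehat\beta-\beta)^2\ge2B(\widehat\beta-\beta)\partial^*u-(\partial^*u)^2$ over $t$ and the transcript. Since $\int|\nabla^2\log\pi|\,\pi<\infty$, we obtain
$$\bar R_B\ge\bar{\mathbf E}\Big[2B\,d\beta(u)-\sum_aN_a\|u\|_a^2-BV^*\Big]-\bar{\mathbf E}[u^\top\Xi u]-C.\tag{9}$$

**Part (a).** Take $u=h$. Then $\bar{\mathbf E}[h^\top\Xi h]=0$. Since $d\beta(h)=V^*$ and $c^\top N\le B$, the bracket is at least $\sum_aN_a\Delta_a(h)\ge0$.

**Part (b).** For each $\kappa\in\mathcal K$, some vector makes the objective in (1) strictly larger than $V^*(\theta)$. By compactness, there are finitely many constant fields $u^j$, a measurable partition $(\mathcal K_j)$ of $\mathcal K$, and $\epsilon'>0$ such that
$$2\,d\beta(u^j)-\sum_a\kappa_a\|u^j\|_a^2\ge V^*+\epsilon'$$
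for $\kappa\in\mathcal K_j$ and all small $t$.

Take $u=u^j$ when $N/B\in\mathcal K_j$, and $u=h$ otherwise. Let $p_0=\bar{\mathbf P}(N/B\in\mathcal K)$. By the Cauchy–Schwarz inequality,
$$|\bar{\mathbf E}[u^\top\Xi u]|=|\bar{\mathbf E}[u^\top\Xi u-h^\top\Xi h]|\le C\sqrt{Bp_0}.$$
Thus (9) gives $\bar R_B\ge\epsilon'Bp_0-C\sqrt{Bp_0}-C\ge\epsilon'Bp_0/2-C'$.

**Part (c).** For small $r$, the target stays in the interval $\beta(\theta)\pm\epsilon/2$. Clipping $\widehat\beta$ to this interval never increases the squared error. It lowers the squared error by at least $\epsilon^2/4$ when $|\widehat\beta-\beta(\theta)|>\epsilon$. By (a), the clipped estimator has average regret at least $-C$. The claim follows. ∎

### B.2 Proof of Theorem 1 (Lower bound)

Shrink the generic set $\mathcal G$ of Definition 2 so that Lemma 3(a) holds on it. Then apply Lemma 3 to obtain $\mathcal G'$. Fix $P$ with $\theta\in\mathcal G'$, and let $A=A(\theta)$.

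It suffices to show that, for each $G'<G(P)$ and all sufficiently small $r$, we have $\liminf\bar R_B/L\ge G'$. A diagonal choice of $t_B\to0$ then proves the theorem. For $G'\le0$ the claim follows from Lemma 1(a), so assume $G'>0$. Choose $h\in H(\theta)$ with $\inf_{\alpha\in\mathcal A(P)}\alpha^\top\Delta(h)>G'$, and extend it to a local selection. Let $A'=\{a:\Delta_a(h)=0\}$ at $\theta$. This set contains $A$.

**Step 1: finitely many alternatives suffice.** The set
$$\mathcal C=\{\alpha\ge0:\alpha_{A'}=0,\ \alpha^\top\Delta(h)\le G'\}$$
is compact. We claim that each $\alpha\in\mathcal C$ violates (7) at some $\lambda\in\mathcal G$ with $\lambda_{A'}=\theta_{A'}$.

Suppose not. For small $\epsilon>0$, the vector $(1+\epsilon)\alpha+n\mathbf 1_{A'}$ costs less than the infimum. It therefore violates (7) at some $\lambda_n$ that agrees with $\theta$ on $A$. By Lemma 2, $\lambda_{n,A'}\to\theta_{A'}$. Pass to a subsequence with constant weight $\omega>0$ and $(\lambda_n,\beta(\lambda_n))\to(\lambda,b)$.

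If $\omega=2$, then $b\ne\beta(\theta)$, because there are finitely many sheets above $\theta_A$. If $\omega=1$, then $\lambda_n\in\Lambda_A$ by (8). Lemma 4 gives $\sum_a\alpha_aD_a(P_a,\lambda_a)\ge\omega$. By continuity, the violations bound the same sum by $\omega/(1+\epsilon)$. This contradiction proves the claim.

Violation is an open condition on $\alpha$. By compactness, there are alternatives $Q^1,\dots,Q^k$ such that no $\alpha\in\mathcal C$ satisfies all of
$$\sum_{a\notin A'}\alpha_a\mathrm{KL}(P_a,Q_a^j)\ge\omega_j,\qquad j\le k.\tag{10}$$
They have weights $\omega_j>0$, parameters $\lambda^j\in\mathcal G$ and finite divergences, and $Q_a^j=P_a$ on $A'$.

The gaps outside $A'$ are positive. By compactness again, (10) still forces $\sum_{a\notin A'}\alpha_a\Delta_a>G'$ after sufficiently small changes to these gaps, the divergences and the weights.

**Step 2: separating events.** If $\omega_j=2$, let $E_j=\{|\widehat\beta-\beta(\theta)|\le\epsilon\}$, where $2\epsilon<|\beta(\lambda^j)-\beta(\theta)|$.

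If $\omega_j=1$, let $E_j=\{\sum_{a\notin A}c_aN_a\le\epsilon B\}$. The oracle designs for $\lambda^j$ form a compact set, and by (8) none is supported on $A$. For small $\epsilon$, all of them spend more than $\epsilon$ outside $A$. The oracle designs for $\theta$ spend nothing there.

By Definition 2 and compactness, the regret is at most $B^{o(1)}$ uniformly on small closed balls of tilts around $P$ and around each $Q^j$. Lemma 1(b) and (c) now give two bounds. Around $Q^j$, the average probability of $E_j$ is at most $B^{-\omega_j+o(1)}$. Around $P$, the average probability of its complement is at most $B^{-1+o(1)}$.

**Step 3: change of measure.** By Lemma 3(b), the map $\mu\mapsto\mu_{A'}$ is a submersion onto the same manifold at the means of $P$ and of $Q^j$. Hence there is a local diffeomorphism $\psi_j$ between the two charts, with $\psi_j(0)=0$, that preserves $\mu_{A'}$.

Write $\widetilde Q^{j,t}$ for the tilt of $Q^j$ with index $\psi_j(t)$. Then $\widetilde Q_a^{j,t}=P_a^t$ for $a\in A'$. The other divergences are continuous at $t=0$. For nonparametric sources this follows by dominated convergence, since the tilts have bounded densities.

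Choose the ball around $P$ so small that each $\psi_j$ maps it into the half-radius ball around $Q^j$. Fix $\eta>0$. By Step 2 and Markov's inequality, outside a set of $t$ whose measure tends to zero,
$$\mathbf P_{P^t}(E_j)\ge1-\eta\quad\text{and}\quad\mathbf P_{\widetilde Q^{j,t}}(E_j)\le B^{-\omega_j+\eta}\quad\text{for all }j.$$
For these $t$, the chain rule and data processing inequality for KL give
$$\sum_{a\notin A'}\mathbf E_t[N_a]\,\mathrm{KL}(P_a^t,\widetilde Q_a^{j,t})\ge(1-\eta)(\omega_j-\eta)L-\log2.$$

For small $r$ and $\eta$ and large $B$, Step 1 applies to $\alpha=\mathbf E_tN/L$. It gives $\sum_{a\notin A'}\mathbf E_t[N_a]\Delta_a(h)\ge G'L$. All gaps are nonnegative for every $t$, so Lemma 1(a) yields $\bar R_B\ge(G'-o(1))L$. ∎

## C Proofs for Section 4.2

Apply Lemma 3 with $\mathcal G=\Theta$. Let $P_B\to P^\circ$ with $\theta^\circ=\theta(P^\circ)\in\mathcal G'$. We write $P=P_B$ and $\theta=\theta(P_B)$, and we take $B$ large. The notation $\widetilde O$ hides fixed powers of $K$. An event is *negligible* if its probability is $o(L^{-k})$ for every $k$. By Assumption 1(a), the variables $\phi_a(W)$ are uniformly sub-exponential.

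### C.1 Exploration and verification

Call the pilot sample *good* if $|\widehat\theta-\theta|\le L^{-1/3}$ and, for all $a$ and $\lambda\in\Theta$,
$$|D_a(\widehat P_a,\lambda_a)-D_a(P_a,\lambda_a)|\le CL^{-1/8},\qquad\mathbf E_{P_a}\log f_a(W;\lambda)\ge D_a(\widehat P_a,\lambda_a)-CL^{-1/8}.\tag{11}$$
Since $\Theta$ is locally closed, a good pilot has $\widehat\theta\in\Theta$. It also has $A=A(\theta^\circ)=A(\theta)$ and $\widehat\omega(\theta)=0$.

**Lemma 6 (Acceptance).** A bad pilot is negligible. Given a good pilot and a feasible plan, rejection in Step 3 is negligible, uniformly in the pilot.

*Proof.* By Bernstein's inequality, the bound on $\widehat\theta$ fails with probability $\exp(-\Omega(L^{1/12}))$.

For a parametric source, $\log f_a$ is affine in $W$ with bounded coefficients. Thus the bound on $\widehat\theta$ implies (11). Bernstein's inequality also bounds the centered sum in Step 3 by $L^{3/4}$, uniformly in $\lambda$, outside a negligible event.

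For a nonparametric source, consider the functions $\log(\delta+(1-\delta)f)$, where $f$ is feasible in (3) for some $\lambda\in\Theta$. They are $\delta^{-1}$-Lipschitz transforms of a bounded finite-dimensional affine class, and they are bounded by $O(\log L)$. By symmetrization, contraction and McDiarmid's inequality, their centered sums over $k$ samples are uniformly at most $C\sqrt k\,L^{1/8}$, outside a negligible event.

The pilot averages therefore have error $O(L^{-1/4})$. Mixing with $\delta$ lowers the objective in (3) by at most $-\log(1-\delta)$. Applying these two facts to the maximizers for $P_a$ and $\widehat P_a$ gives (11). In Step 3 we have $k=\widetilde O(L)$, so the centered sums are again at most $L^{3/4}$.

By (5) and (11), outside a negligible event the test statistic is at least $(1+1/K)\widehat\omega(\lambda)L-\widetilde O(L^{7/8})$ for every $\lambda$. This exceeds $\widehat\omega(\lambda)L$ whenever $\widehat\omega(\lambda)>0$. ∎

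**Lemma 7 (Value of the plan).** Uniformly over good pilots, the plan is feasible for large $B$, and its value is at most $G(P^\circ)+o(1)$.

*Proof.* Fix $\epsilon>0$ and take $\alpha^\circ$ from Lemma 5 with $G'=G(P^\circ)+\epsilon$. Put $\alpha_a=(1+\epsilon)\alpha_a^\circ$ for $a\notin A$, and $\alpha_a=K^3$ for $a\in A$.

At $\widehat\theta$, let $v$ minimize $\sum_{a\notin A}\alpha_a\|v\|_a^2$ over $\{v\in T:v_A=h_A\}$. The minimizer is unique. It is continuous in $\widehat\theta$ by constant rank and Lemma 3(a). Its first-order condition says that $u\mapsto\sum_a\alpha_a\langle v,u\rangle_a$ vanishes when $u_A=0$. Thus (4) holds for some $g=O(K^3)$. The gaps on $A$ are zero, so the value of this plan is at most $(1+\epsilon)G'+o(1)$.

It remains to check (5). Suppose that it fails at points $\lambda_B$ along a sequence of good pilots. Then $\widehat\omega(\lambda_B)>0$, and $K^3D_a(\widehat P_a,\lambda_{B,a})\le4$ for $a\in A$. Lemma 2 and (11) give $|\lambda_{B,A}-\widehat\theta_A|=O(K^{-3/2})$.

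Pass to a subsequence on which $\widehat\omega(\lambda_B)=\omega$ is constant and $(\lambda_B,\beta(\lambda_B))\to(\lambda,b)$. If $b=\beta(\theta^\circ)$, then $\lambda_B$ and $\widehat\theta$ eventually lie on the same sheet, so $|\beta(\lambda_B)-\beta_0|=O(K^{-3/2})$. In that case $\omega=1$ and $\lambda_B\in\Lambda_A$.

Whether or not $b=\beta(\theta^\circ)$, Lemma 4 now gives $\sum_{a\notin A}\alpha_a^\circ D_a(P_a^\circ,\lambda_a)\ge\omega$. By (11) and lower semicontinuity, the left side of (5) has lower limit at least $(1+\epsilon)\omega$. This is a contradiction. Since $\epsilon$ was arbitrary, the lemma follows. ∎

### C.2 The commit step

Call the pair $(A,\beta_0)$ entering Step 5 *accurate* if $|\widehat\theta_A-\theta_A|+|\beta_0-\beta(\theta)|\le1/K$.

For an accurate pair, $(\widehat\theta_A,\beta_0)$ lies on the sheet through $(\theta_A^\circ,\beta(\theta^\circ))$. Since $A=A(\widehat\theta)$, the design $\kappa$ has support $A$ at that point. By Lemma 3(c), it has support $A$ throughout a fixed neighborhood on the sheet. Below, $\kappa$, $q$ and $h_a=\Sigma_aq_a/\kappa_a$ are evaluated at $(\theta_A,\beta(\theta))$. They satisfy $\sum_{a\in A}q_a^\top\Sigma_aq_a/\kappa_a=V_A^*(\theta)$.

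**Lemma 8 (Second-order expansion).** Condition on the data before Step 5, and suppose that the pair is accurate. Let $e=F(x)-\beta(\theta)$ and $z=\mu_A(x)-\mu_A$. Then
$$\mathbf Ee^2=\frac{V_A^*}{B'}+\widetilde O(B^{-2}),\qquad\mathbf E[ez]=\frac{h_A}{B'}+\widetilde O(B^{-3/2}),\qquad|\mathbf Ee|+\mathbf E|z|^2=\widetilde O(B^{-1}).$$

*Proof.* On a fixed neighborhood of $\theta_A^\circ$, the nearest-point map $x\mapsto y$ is $C^3$, and the selected sheet does not depend on $\beta_0$. Thus $F$ and $\kappa(\gamma(\cdot))$ are $C^3$ there. Both are globally bounded, so their Taylor remainder bounds at $\theta_A$ hold for all $x$.

We have $F(\theta_A)=\beta(\theta)$. The first-order condition for (1) gives $db=\sum_aq_a^\top d\mu_a$ on the tangent space of $\overline{\Theta_A}$. The terms involving $dy$ therefore cancel, and $dF=\sum_aq_a^\top d\mu_a$ at $\theta_A$.

Let $N_a$ now count only the samples of Step 5. Let $S_a$ be the sum of $\phi_a(W)-\theta_a$ over these samples, and let $S_a'$ be the sum over the first $n$. Every fixed $L^p$ norm of $S$ and $S'$ is $O(\sqrt B)$. Taylor's theorem gives
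$$N_a=B'\kappa_a+\frac{B'}n\,\ell_a(S')+r_a,\qquad|r_a|\le1+CB|S'|^2/n^2,\tag{12}$$
where $\ell_a$ is a bounded linear map. This includes the case in which the counts are not raised, which requires $|S'|/n$ to be bounded away from zero. Thus $r_a$ is $\widetilde O(1)$ in every $L^p$.

Substitute (12) into $x_a-\theta_a=S_a/N_a$, use $N_a\ge B/K$, and expand $F$. This gives
$$e=e_1+e_2+e_3,\qquad e_1=\sum_{a\in A}\frac{q_a^\top\mu_a(S_a)}{B'\kappa_a}.$$
Here $e_2$ is a quadratic form in $(S,S')$ with deterministic coefficients $\widetilde O(B^{-2})$, and $\|e_3\|_2=\widetilde O(B^{-3/2})$. Similarly, $z_a=\mu_a(S_a)/(B'\kappa_a)$ up to an error $\widetilde O(B^{-1})$ in $L^2$.

Each coordinate of $(S,S')$ is the terminal value of a martingale indexed by the queries. Martingales belonging to different sources are orthogonal. By (12), $\mathbf EN_a=B'\kappa_a+\widetilde O(1)$. Wald's identities then give $\mathbf Ee_1=0$ and $\mathbf Ee_1^2=V_A^*/B'+\widetilde O(B^{-2})$, along with the claims about $\mathbf Ee$ and $z$.

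It remains to show that $\mathbf E[e_1e_2]=\widetilde O(B^{-2})$. Take any three of these martingales $Y^1,Y^2,Y^3$, with increments $\xi^j_t$ and predictable covariations $\langle Y^j,Y^k\rangle$. Expanding the product one step at a time gives
$$\mathbf E[Y^1Y^2Y^3]=\mathbf E\sum_t\xi_t^1\xi_t^2\xi_t^3+\sum_{\text{cyclic}}\mathbf E\big[Y^1\langle Y^2,Y^3\rangle\big].$$
The first term is $O(B)$. Each covariation is a bounded deterministic multiple of $n$ or of some $N_a$. Since $\mathbf EY^1=0$ and $\mathrm{Var}(N_a)=\widetilde O(B)$, the other terms are $\widetilde O(B)$. Hence $\mathbf E[e_1e_2]=\widetilde O(B\cdot B^{-3})$. ∎

### C.3 Proof of Theorem 2 (Regret of OMS-EVC)

We showed in Appendix A.3 that $G(P^\circ)<\infty$.

**Errors of the test.** Given the pilot, $\prod_{a,i}f_a(W_{a,i};\theta)$ has mean one. By Markov's inequality, the test accepts with probability at most $B^{-\widehat\omega(\theta)}$. This has two consequences:

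* An inaccurate pair is accepted with probability at most $B^{-2}$.
* An accurate pair with $V_A^*(\theta)>V^*(\theta)$ is accepted with probability at most $B^{-1}$.

Step 4 returns an accurate pair with $A=A(\theta)$, except with probability $\exp(-\Omega(L^2/K^2))=o(B^{-2})$. Since the output is bounded, inaccurate pairs and failures of Step 4 contribute $O(1)$ to the regret.

**Conditional risk.** Write $J=U-Lg^\top z$, where
$$U=L\sum_{a:\alpha_a>0}\alpha_av_a^\top\widehat\Sigma_a^{-1}(\overline W_a-\widehat\mu_a)-Lg^\top(\mu_A-\widehat\mu_A).$$
The variable $U$ is determined before Step 5. Given any pilot, $\mathbf EU^2=\widetilde O(L^2)$. We also have $B-B'=O(L^2)$, and the final clipping does not increase the error. For an accurate pair, expanding $(Be+U-Lg^\top z)^2$ with Lemma 8 gives
$$B^2\,\mathbf E\big[(\widehat\beta-\beta)^2\,\big|\,\text{Steps 1–4}\big]\le BV_A^*+V_A^*(B-B')+U^2-2Lg^\top h_A+\widetilde O(1+|U|).\tag{13}$$

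The value $V_A^*$ is bounded over accurate pairs. By the bounds on the test, the term $B(V_A^*-V^*)$ therefore contributes $O(1)$ to the regret. By Lemmas 6 and 7, the remaining terms of (13) contribute $o(1)$ on the event of a bad pilot or a rejection.

**Good pilots.** Condition on a good pilot, and define $U$ using the planned $(\alpha,v,g)$ whether or not the test accepts. This can only increase $|U|$.

By (4), $\mathbf EU=L\,\nu^\top(\mu-\widehat\mu)$ for a vector $\nu=\widetilde O(1)$ that is normal to $M$ at $\widehat\mu$. Both $\mu$ and $\widehat\mu$ lie on $M$, so
$$|\mathbf EU|=\widetilde O\big(L|\mu-\widehat\mu|^2\big)=\widetilde O(L^{1/3}).$$
With the norms evaluated at $\widehat\theta$, it follows that
$$\mathbf EU^2\le L\sum_a\alpha_a\|v\|_a^2+\widetilde O(L^{2/3}).$$

Here $A=A(\theta)$, so the vector $h_A$ in (13) is that of Proposition 1. By Lemma 3(a), it is within $O(L^{-1/3})$ of $v_A$. Taking $u=v$ in (4) gives
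$$g^\top h_A=\sum_a\alpha_a\|v\|_a^2+\widetilde O(L^{-1/3}).$$

On acceptance, $B-B'=L\,c^\top\alpha+O(L^{3/4})$. Also, $V^*(\theta)=V^*(\widehat\theta)+O(L^{-1/3})$, since $V^*=d\beta(h)$ is differentiable near $\theta^\circ$. Substituting these estimates into (13), and recalling that rejection is negligible, the conditional regret is at most
$$L\sum_a\alpha_a\big(c_aV^*(\widehat\theta)-\|v\|_a^2\big)+o(L).$$
The sum is the value of the plan, which is at most $G(P^\circ)+o(1)$ by Lemma 7. Therefore $R_B(P_B)\le(G(P^\circ)+o(1))\log B$. ∎
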